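# On the Gain of Average Pooling in One Hidden Layer Equivariant Networks: Unbounded but Subpolynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

The known norm-based bound for one hidden layer group convolutional networks with average pooling is no better than the bound for networks without symmetry. It is attained on inputs that the group does not move. We ask what happens at the opposite extreme, where the translates of every input are mutually orthogonal. One might expect the sample complexity to drop by the factor $|G|$, and for smooth activations it does. For ReLU, we show that the gain tends to infinity but is smaller than every power of $|G|$. It is at least of order $\log|G|/(\log\log|G|)^2$ for every finite group. It is at most $\exp(O(\sqrt{\log|G|\log\log|G|}))$ for cyclic groups, dihedral groups and image translations, and this limit holds for every learning algorithm. Both results extend to local filters, and the first extends to general weight sharing. The proofs use the estimation of nonsmooth functionals in Gaussian noise and the local decoding of Reed–Muller codes.

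## 1 Introduction

A network that is invariant under a finite group $G$ treats one training example as $|G|$ examples. This suggests that invariance should divide the sample complexity by $|G|$, at least when the transformed examples are far from each other. Gains of this order are known for covering number bounds [SGSR17] and for kernel methods [MMM21, BVB21].

Behboodi and Cesa [BC24] studied one hidden layer group convolutional networks whose layers have norms at most $M_1$ and $M_2$, on inputs of norm at most $b_x$. For average pooling, filters of size $k$ and $m$ samples, they bound the Rademacher complexity by

$$\sqrt{\frac{k}{|G|}}\;\frac{b_xM_1M_2}{\sqrt m}.\tag{1}$$

For full-size filters, $k=|G|$, the group disappears from (1), and they give a matching lower bound. That lower bound uses constant filters, which see only the $G$-invariant component of the input. It therefore leaves open the case in which symmetry is expected to help.

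We call an input *white* if its translates are mutually orthogonal. For a cyclic group this means that its power spectrum is flat. Our question is: *by how much does (1) improve on white inputs?*

**Contributions.** Let $\Gamma$ be the factor by which whiteness reduces the sample size required by (1). For ReLU networks on a discrete torus of fixed dimension, we prove

$$c\,\frac{\log k}{(\log\log k)^2}\;\le\;\Gamma\;\le\;\exp\Big(C\sqrt{\log k\,\log\log k}\Big).$$

The left inequality holds for all finite groups and filter supports, with up to $e^{\sqrt k}$ input channels. It follows from a strengthening of the contraction bound that applies to any weight-sharing scheme. The right inequality already holds with one input channel and one hidden channel. With more hidden channels, it becomes a lower bound for all learning algorithms on $G$-invariant distributions. In contrast, activations with a Lipschitz derivative have $\Gamma\ge ck$. The proofs are in the appendices.

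**Notations.** We write $n=|G|$, $B=b_xM_1M_2$ and $\ell_k=\sqrt{\log k\log\log k}$. The Euclidean, Frobenius and spectral norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2\to2}$. The vector $\epsilon$ is uniform on $\{\pm1\}^m$. The positive constants $c,C$ are universal, $C_d$ depends only on $d$, and their values may change between occurrences.

## 2 Preliminaries

**Group convolution.** An input is a signal $x:G\to\mathbb R^{c_0}$, and the group acts by $[g.x](g')=x(g^{-1}g')$. A filter is a signal $w:G\to\mathbb R^{c_0}$ supported on a fixed set $S\subseteq G$ of size $k$. Their convolution is

$$(w\circledast x)(g)=\sum_{g'\in S}\langle w(g'),x(gg')\rangle=(A_xw)(g).$$

Here $A_x\in\mathbb R^{n\times c_0k}$ is the *patch matrix*, whose row $g$ is the restriction of $g^{-1}.x$ to $S$.

**Hypothesis space.** A single channel with activation $\sigma$ and average pooling computes $f_w(x)=\frac1n\mathbf 1^\top\sigma(A_xw)$. The class of [BC24] is

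$$\mathcal H=\Big\{\sum_{j=1}^{c_1}u_jf_{w_j}\;:\;\|u\|\le M_1,\ \sum_{j=1}^{c_1}\|w_j\|^2\le M_2^2\Big\}.$$

**White inputs.** An input $x$ is white if $\langle g.x,x\rangle=0$ for all $g$ other than the identity. In that case $A_x$ consists of columns of a matrix with orthogonal rows of norm $\|x\|$. Each entry of $x$ occurs $k$ times in $A_x$. Hence

$$\|A_x\|_F^2=k\|x\|^2,\qquad \|A_x\|_{2\to2}\le\|x\|.\tag{2}$$

We study the worst-case Rademacher complexity

$$\mathcal R_m=\sup_{x_1,\dots,x_m}\ \mathbb E\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\epsilon_ih(x_i),$$

where the $x_i$ are white and have norm at most $b_x$. The gain $\Gamma$ is defined by $\sup_m\sqrt m\,\mathcal R_m=B\sqrt{k/(n\Gamma)}$.

## 3 Related Works

**Generalization of invariant models.** Sokolić et al. [SGSR17] show that a covering number bound improves by $\sqrt{|G|}$ when the translates of the data are well separated. Kernel methods gain a factor up to the group size in sample complexity under uniform input distributions [MMM21, BVB21, MM21]. PAC-Bayesian bounds that depend on the group appear in [BCC22]. For norm-bounded shallow ReLU networks, [BC24] and [YZ25] bound the Rademacher complexity at the order of the non-invariant class. Smooth activations are known to admit stronger bounds under spectral norm constraints [DG19, VSS22]. We know of no earlier determination of the worst-case exponent of $|G|$ for ReLU on white inputs.

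**Codes and uniform convergence.** Briët, Dvir and Gopi [BDG17] relate locally decodable codes to slow uniform convergence for smooth functions on the cube. See also [BL21] for polynomial codes decoded along arithmetic progressions. We take from this work the idea of obtaining lower bounds from local decoding. The conversion in [BDG17] loses a factor exponential in the number of queries and allows general decoding functions. Here the decoder must be a single ReLU applied to an orthogonal convolution, and we can afford only a polynomial loss.

**Nonsmooth functionals.** The $L_1$ norm of a signal in Gaussian noise can be estimated logarithmically better than by the plug-in estimator [LNS99, CL11]. We use this phenomenon through a deconvolution kernel [SC90], and combine it with mutual information bounds [RZ16] and their chained form [AAV18]. Unbiased estimators of activations from noisy descriptions of the weights also appear in [DG19].

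## 4 Sample Complexity Bounds for White Inputs

Our first result says that whiteness helps for every group.

**Theorem 4.1.** *Let $G$ be a finite group, $k\ge16$ and $c_0\le e^{\sqrt k}$. Let $\sigma$ be $1$-Lipschitz and positively homogeneous. Then, for all $m$ and $c_1$,*

$$\mathcal R_m\le C\,\frac{\log\log k}{\sqrt{\log k}}\,\sqrt{\frac kn}\,\frac{B}{\sqrt m}.$$

The proof is in Appendix B. For white inputs, this quantity can replace (1) in the generalization bounds of [BC24]. The proof of (1) moves the supremum inside the pooling average and treats each group element separately. An improvement must instead use cancellation among the $n$ pooled terms.

### 4.1 Lower bound on the sample complexity

Our main result says that this cancellation is weak in the worst case.

**Theorem 4.2.** *Let $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}$ with all $n_i\ge3$. Let $S=\prod_i\{0,\dots,k_i-1\}$ with $k_i\le n_i$, and assume that $k=\prod_ik_i$ is large enough in terms of $d$. Let $\sigma$ be ReLU and $c_0\ge1$.*

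*(a) For all $m$ and $c_1$,*

$$\mathcal R_m\ge e^{-C_d\ell_k}\,\frac{B}{\sqrt n}\,\min\Big\{1,\sqrt{\frac km}\Big\}.$$

*(b) If $c_1\ge k$, then $\mathcal H$ shatters at least $e^{-C_d\ell_k}k$ white inputs with margin $e^{-C_d\ell_k}B/\sqrt n$, around thresholds that may depend on the input.*

*(c) Let $c_1\ge k$ and $m\ge k$. For every learning algorithm, proper or improper, there is a $G$-invariant distribution on white inputs of norm $b_x$, with labels in $[0,B/\sqrt n]$, on which its expected excess absolute loss relative to $\mathcal H$ is at least*

$$e^{-C_d\ell_k}\sqrt{\frac kn}\,\frac B{\sqrt m}.$$

The proof is in Appendix C. By (2), every $h\in\mathcal H$ is bounded by $B/\sqrt n$ on white inputs. The two theorems therefore give, uniformly in $m$,

$$\mathcal R_m=k^{-o(1)}\,\frac B{\sqrt n}\,\min\Big\{1,\sqrt{\frac km}\Big\}.$$

In the construction, the filter stores a polynomial over $\mathbb F_p$, and an input selects a direction. Convolution adds the values of the polynomial along lines in that direction. All these integer sums have the same residue modulo $p$, and this residue is one bit of a long message. The kink of ReLU makes the mean activation depend on the residue. Since the dependence is the same on every line, pooling does not average it away.

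**Remark 4.3 (Other groups).** Suppose that $G$ contains such a torus with index $j$. Extending inputs and filters by zero preserves whiteness and divides all outputs by $j$. So Theorem 4.2 also holds for dihedral groups with $S=G$. It holds as well for the groups $p4$ and $p4m$ on a periodic square grid, with $S$ a spatial window times the point group.

## 5 Generalization Bounds for Weight Sharing

Theorem 4.1 uses the group only through (2). It follows from a statement about arbitrary patch matrices, in which $r$ plays the role of a stable rank.

**Theorem 5.1.** *Let $r\ge16$, and let $A_1,\dots,A_m\in\mathbb R^{n\times D}$ satisfy $\|A_i\|_F^2\le nb^2$ and $\|A_i\|_{2\to2}^2\le nb^2/r$. If $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$, then*

$$\mathbb E\sup_{\|w\|\le1}\frac1m\sum_{i=1}^m\epsilon_i\,\frac1n\mathbf 1^\top\sigma(A_iw)\le\frac{Cb}{\sqrt m}\left(\frac{\log\log r}{\sqrt{\log r}}+\frac{\sqrt{\log 2D}}{r^{1/3}}\right).$$

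The usual contraction argument gives $b/\sqrt m$. For a weight-sharing scheme $\mathbf B_1,\dots,\mathbf B_n$ as in [BC24], the patch matrix has the vectors $\mathbf B_jx(c)$ as its columns, where $x(c)$ is channel $c$ of the input. Their row orthonormality condition gives $b=b_x$. Their bound thus improves whenever these matrices have large stable rank, with or without equivariance.

## 6 Generalization Bounds for Smooth Activations

Without the kink, the expected gain of order $k$ does occur.

**Proposition 6.1.** *Let $G$ be a finite group. Suppose that $\sigma(0)=0$, $|\sigma'(0)|\le1$, and $\sigma'$ is $\kappa$-Lipschitz. Then*

$$\mathcal R_m\le(1+12\kappa b_xM_2)\frac{B}{\sqrt{nm}}.$$

The proof, a direct application of vector contraction, is in Appendix D. For full-size filters on a cyclic group and $m\ge n$, the complexity is thus $O((nm)^{-1/2})$ for a fixed smooth activation and $n^{-o(1)}m^{-1/2}$ for ReLU.

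## 7 Conclusion

For the common convolutional architectures, average pooling over orthogonal translates improves the worst-case sample complexity of norm-bounded ReLU networks by an unbounded but subpolynomial factor. Any guarantee of a polynomial gain needs an assumption beyond invariance of the distribution and orthogonality within orbits.

We have not determined the exact order of $\Gamma$ between our two bounds. The lower bound also relies on a large abelian subgroup, so some other groups might gain a power of their order.

## A Mathematical Preliminaries

**Mutual information.** Every square-integrable random vector $V\in\mathbb R^m$ satisfies

$$\mathbb E\langle\epsilon,V\rangle\le\sqrt{2I(\epsilon;V)\,\mathbb E\|V\|^2}.\tag{3}$$

Indeed, the exponential of $\lambda\langle\epsilon,V\rangle-\lambda^2\|V\|^2/2$ has mean at most one under the product of the marginals. Apply the Donsker–Varadhan inequality and optimize over $\lambda>0$.

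We also use two standard facts. Adding independent $N(0,v_j)$ noise to the coordinates of $W$ reveals at most $\frac12\sum_j\log(1+\mathbb EW_j^2/v_j)$ information about $W$. If $Y,Y'$ are independent given $\epsilon$, then $I(\epsilon;Y,Y')\le I(\epsilon;Y)+I(\epsilon;Y')$.

**Vector contraction** [Mau16]. Let $F_i$ be $\lambda$-Lipschitz functions on $\mathbb R^n$, and let $y_i(w)\in\mathbb R^n$. With independent uniform sign vectors $\epsilon^{(i)}\in\{\pm1\}^n$,

$$\mathbb E\sup_w\sum_i\epsilon_iF_i(y_i(w))\le\sqrt2\,\lambda\,\mathbb E\sup_w\sum_i\langle\epsilon^{(i)},y_i(w)\rangle.$$

**Rudin–Shapiro signs** [Rud59]. If $J$ is a power of two, there are signs $\eta_1,\dots,\eta_J$ such that $|\sum_j\eta_jz^j|\le\sqrt{2J}$ whenever $|z|=1$.

## B Proof of the Upper Bounds

### B.1 Reducing the bias caused by Gaussian noise

**Lemma B.1.** *Let $\sigma$ be $1$-Lipschitz, $L\ge2$ and $\nu\ge0$. There is a $Ce^L$-Lipschitz function $\psi_\nu$, with $\psi_0=\sigma$, such that for $Z\sim N(0,1)$ and all $y\in\mathbb R$,*

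$$|\mathbb E\psi_\nu(y+\nu Z)-\sigma(y)|\le C\nu/\sqrt L.$$

*Proof.* Fix a smooth, real, even function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. For $t\ge0$, let $\varphi_t$ be the Schwartz function with Fourier transform $\chi(\omega)e^{t\omega^2/2}$. It has integral one. Set

$$\psi_\nu(y)=\int\sigma\big(y-\nu z/\sqrt L\big)\,\varphi_L(z)\,dz.$$

By Cauchy–Schwarz and Plancherel, the Lipschitz constant of $\psi_\nu$ is at most

$$\|\varphi_L\|_1\le C\big(\|\hat\varphi_L\|_2+\|\hat\varphi_L'\|_2\big)\le C(1+L)e^{L/2}\le Ce^L.$$

The convolution of $\varphi_L$ with the $N(0,L)$ density is $\varphi_0$. Therefore $\mathbb E\psi_\nu(y+\nu Z)=\int\sigma(y-\nu z/\sqrt L)\varphi_0(z)\,dz$. This differs from $\sigma(y)$ by at most $\nu L^{-1/2}\int|z\varphi_0(z)|\,dz$. ∎

### B.2 Proof of Theorem 5.1

Replacing $A_i$ by $A_i/b$ and $\sigma(t)$ by $\sigma(bt)/b$, we may assume $b=1$. Write $f_i(w)=\frac1n\mathbf 1^\top\sigma(A_iw)$ and $f=(f_1,\dots,f_m)$. Let $W=W(\epsilon)$ maximize $\langle\epsilon,f(w)\rangle$ over the unit ball.

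After a rotation, $\frac1{mn}\sum_iA_i^\top A_i$ is diagonal, with entries $\lambda_j$ summing to at most one. Put

$$\mu_j=\lambda_j+\mathbb EW_j^2+\frac1D,\qquad L=\max\Big\{2,\frac18\log r\Big\}.$$

Then $\mu_j\ge1/D$ and $\sum_j\mu_j\le3$.

**Noisy versions of the filter.** Let $\theta$ range over the integer powers of two. Call coordinate $j$ *active* at scale $\theta$ if $\theta\le L\mu_j$. For active $j$, set

$$W_j^\theta=W_j,\qquad v_j^\theta=\min\{\theta,\theta^2/\mu_j\}.$$

For inactive $j$, set both to zero. Let $Y_j^\theta=W_j^\theta+(v_j^\theta)^{1/2}Z_j^\theta$, where the standard Gaussians $Z_j^\theta$ are independent of each other and of $\epsilon$.

Write $I_\theta=I(\epsilon;Y^\theta)$. The Gaussian channel bound gives

$$\sum_\theta\theta I_\theta\le\sum_j\Bigg(\sum_{\theta<\mu_j}\frac\theta2\log\Big(1+\frac{\mu_j^2}{\theta^2}\Big)+\sum_{\mu_j\le\theta\le L\mu_j}\frac{\mu_j}2\Bigg)\le C\log L.\tag{4}$$

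**Estimating the outputs.** Given $\epsilon$, the variable $(A_iY^\theta)_l$ is Gaussian with mean $(A_iW^\theta)_l$. Its variance $\nu_{il}^2=\sum_jv_j^\theta(A_i)_{lj}^2$ is deterministic. Define

$$\hat f_i^\theta=\frac1n\sum_{l=1}^n\psi_{\nu_{il}}\big((A_iY^\theta)_l\big),\qquad\Delta_\theta=\frac1m\,\mathbb E\|\hat f^\theta-f(W)\|^2.$$

The vector $\hat f^\theta$ is a function of $Y^\theta$. Its error has three sources.

*Truncation.* Since $|f_i(w)-f_i(w')|^2\le\frac1n\|A_i(w-w')\|^2$, we have

$$\frac1m\mathbb E\|f(W)-f(W^\theta)\|^2\le\sum_{j\text{ inactive}}\lambda_j\,\mathbb EW_j^2\le\sum_{j:\,L\mu_j<\theta}\mu_j^2.$$

*Bias.* Lemma B.1 and Jensen's inequality give

$$\frac1m\big\|\mathbb E[\hat f^\theta\mid\epsilon]-f(W^\theta)\big\|^2\le\frac C{Lmn}\sum_{i,l}\nu_{il}^2\le\frac CL\sum_j\mu_jv_j^\theta.$$

*Variance.* As a function of $Z^\theta$, the estimator $\hat f_i^\theta$ has Lipschitz constant at most $Ce^Ln^{-1/2}\|A_i\|_{2\to2}\max_j(v_j^\theta)^{1/2}$. The Gaussian Poincaré inequality gives

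$$\operatorname{Var}(\hat f_i^\theta\mid\epsilon)\le\frac{Ce^{2L}}r\max_jv_j^\theta.$$

This is the only step that uses the spectral norm assumption.

We now divide these bounds by $\theta$ and sum over the scales. For each $j$,

$$\sum_{\theta>L\mu_j}\frac{\mu_j^2}\theta\le\frac{2\mu_j}L,\qquad\sum_\theta\frac{v_j^\theta}\theta\le C\log L.$$

Also, $\max_jv_j^\theta/\theta$ is at most $\min\{1,D\theta\}$ and vanishes for $\theta>3L$. Hence

$$\sum_\theta\frac{\Delta_\theta}\theta\le C\Big(\frac{\log L}L+\frac{e^{2L}\log(DL)}r\Big).\tag{5}$$

**Chaining.** For $\theta>3L$ we have $\hat f^\theta=0$. By (5), $\hat f^\theta\to f(W)$ in mean square as $\theta\to0$. We telescope, apply (3) to each increment, and use Cauchy–Schwarz:

$$\begin{aligned}
\mathbb E\langle\epsilon,f(W)\rangle&=\sum_\theta\mathbb E\langle\epsilon,\hat f^\theta-\hat f^{2\theta}\rangle\\
&\le2\sqrt m\sum_\theta\sqrt{(I_\theta+I_{2\theta})(\Delta_\theta+\Delta_{2\theta})}\\
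&\le C\sqrt m\,\Big(\sum_\theta\theta I_\theta\Big)^{1/2}\Big(\sum_\theta\frac{\Delta_\theta}\theta\Big)^{1/2}.
\end{aligned}$$

By (4), (5) and $e^{2L}\le Cr^{1/4}$, this is at most

$$C\sqrt m\,\Bigg(\frac{\log L}{\sqrt L}+\frac{\sqrt{\log L\,\log(DL)}}{r^{3/8}}\Bigg).$$

The theorem follows from the choice of $L$. ∎

### B.3 Proof of Theorem 4.1

Every network in $\mathcal H$ satisfies $\sum_j|u_j|\|w_j\|\le M_1M_2$. Positive homogeneity gives

$$\mathbb E\sup_{h\in\mathcal H}\sum_i\epsilon_ih(x_i)\le M_1M_2\,\mathbb E\sup_{\|w\|\le1}\Big|\sum_i\epsilon_if_w(x_i)\Big|.$$

Since $f_0=0$ and $\epsilon$ is symmetric, removing the absolute value costs a factor of at most two. By (2), Theorem 5.1 applies with $b^2=kb_x^2/n$, $r=k$ and $D=c_0k$. Its second term is $O(k^{-1/12})$ and is absorbed by the first. ∎

## C Proof of the Lower Bound (Theorem 4.2)

By homogeneity we take $b_x=M_1=M_2=1$. We use one input channel and set the others to zero.

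### C.1 ReLU detects a residue

Let $p$ be an odd prime and $\rho=(p-1)/2$. For $y\in\mathbb F_p$, let $\bar y$ be its integer representative in $[-\rho,\rho]$.

**Lemma C.1.** *For $\xi\in\{0,1\}$, let $(y_1,\dots,y_p)$ be uniform among the vectors in $\mathbb F_p^p$ with sum $\xi$. Put $Z_\xi=\sum_j\bar y_j$ and $\Phi(\xi)=\mathbb E\sigma(Z_\xi)$. Then $\mathbb E\sigma(-Z_\xi)=\Phi(\xi)$, and*

$$\Phi(1)-\Phi(0)\ge\frac1{6p}.$$

*Proof.* Each $y_j$ is uniform, so $\mathbb EZ_\xi=0$. The first claim follows from $\sigma(t)-\sigma(-t)=t$.

Couple the two vectors so that they share $y_1,\dots,y_{p-1}$, and let $U=\sum_{j<p}\bar y_j$. The law of $U$ is symmetric and unimodal, being a convolution of uniform laws on a symmetric interval of integers. It is also uniform modulo $p$.

The variable $Z_\xi$ is the unique integer in $[U-\rho,U+\rho]$ congruent to $\xi$. Thus $Z_1=Z_0+1$, unless $Z_0=U+\rho$, in which case $Z_1=Z_0+1-p$. It follows that

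$$\Phi(1)-\Phi(0)=\mathbb P(U\ge-\rho)-\mathbb P(U=-\rho)-p\sum_{j\ge1}\mathbb P(U=jp-\rho).$$

Let $\pi_0=\mathbb P(|U|\le\rho)$. The first probability on the right is $(1+\pi_0)/2$, and the second is at most $\pi_0/p$. For $j\ge1$, unimodality and symmetry give

$$\mathbb P(U=jp-\rho)\le\mathbb P(U=jp-\rho-1)=\mathbb P\big(U=(1-j)p-\rho\big).$$

So the sum over $j\ge1$ is at most $\frac12\mathbb P(U\equiv-\rho\bmod p)=\frac1{2p}$. Therefore $\Phi(1)-\Phi(0)\ge\pi_0(\frac12-\frac1p)\ge\pi_0/6$.

Finally, $U$ takes at most $p^2$ values, and the central $p$ values are the most likely. Hence $\pi_0\ge1/p$. ∎

### C.2 A randomized Reed–Muller code

For $s\ge2$, let $\mathcal A=\{0,\dots,\lfloor\frac{p-1}{s-1}\rfloor\}^{s-1}\subseteq\mathbb F_p^{s-1}$ and $N=|\mathcal A|$. Then $(p/s)^{s-1}\le N\le p^{s-1}$.

**Lemma C.2.** *For each $\xi\in\{0,1\}^{\mathcal A}$ there is a random function $y:\mathbb F_p^s\to\mathbb F_p$ with the following property. For every $a\in\mathcal A$ and every line with direction $(1,a)$, the $p$ values of $y$ on the line are uniform subject to having sum $\xi_a$. In particular, any $p-1$ of them are independent and uniform.*

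*Proof.* Interpolating one variable at a time gives a polynomial of total degree at most $p-1$ that equals $-\xi_a$ at each $a\in\mathcal A$. Homogenizing gives a form $F$ of degree $p-1$ in $s$ variables with $F(1,a)=-\xi_a$. Let $y=F+R$, where $R$ is a uniformly random polynomial of total degree at most $p-2$.

On the line $z+t(1,a)$, the function $y$ is a polynomial in $t$ of degree at most $p-1$, and its coefficient of $t^{p-1}$ is $-\xi_a$. The remaining coefficients are independent and uniform, because restriction maps the possible $R$ linearly onto the univariate polynomials of degree at most $p-2$.

Polynomials of degree at most $p-1$ correspond bijectively to functions on $\mathbb F_p$. The sum of the values of such a polynomial is minus its coefficient of $t^{p-1}$. This proves the lemma. ∎

### C.3 Placing the code in the group

Choose a prime $p\in[e^{\ell_k},2e^{\ell_k}]$. For $1\le i\le d$, let $q_i=(4p)^{s_i}$ be the largest power of $4p$ that is at most $\max\{1,k_i/3\}$. Then $k_i/(12p)\le q_i\le k_i$ and $3q_i\le n_i$. With $s=\sum_is_i$, we get

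$$\frac k{(12p)^d}\le(4p)^s\le k.$$

For large $k$, this gives $2\le s\le(\log k)/\ell_k$, and so $s\log(4s)\le C\ell_k$. Consequently,

$$k>N\ge\frac k{(12p)^d\,p\,(4s)^s}\ge e^{-C_d\ell_k}k.\tag{6}$$

Define a homomorphism $\iota:\mathbb Z^s=\prod_i\mathbb Z^{s_i}\to G$ by reading the $i$-th block of coordinates as the base-$4p$ digits of an element of $\mathbb Z_{n_i}$. Let

$$\Omega=\{0,\dots,2p-1\}^s,\qquad\Omega^+=\{-p,\dots,3p-1\}^s.$$

Then $\iota(\Omega)\subseteq S$. Moreover, $\iota$ maps $\Omega^+$ bijectively onto a product of intervals of lengths $q_1,\dots,q_d$.

Let $J_i$ be the largest power of two that is at most $n_i/(3q_i)$. Set $E=\prod_i\{q_i,2q_i,\dots,J_iq_i\}\subseteq G$. Its size satisfies

$$J:=|E|\ge\frac n{6^d(4p)^s}.\tag{7}$$

Since $(2J_i+1)q_i\le n_i$, the $2J+1$ translates of $\iota(\Omega^+)$ by the elements of $E$, $-E$ and $\{0\}$ are pairwise disjoint.

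### C.4 Inputs and filters

Let $(\tau^gw)(g')=w(g'+g)$. Identify a signal $x$ with the operator $X=\sum_gx(g)\tau^g$ on $\mathbb R^G$. Then

$$(w\circledast x)(g)=(Xw)(-g),\qquad X^\top X=\sum_g\langle g.x,x\rangle\,\tau^g.$$

So $f_w(x)=\frac1n\mathbf 1^\top\sigma(Xw)$, and $x$ is a white unit vector exactly when $X$ is orthogonal.

**Inputs.** For $a\in\mathcal A$, let $T_a\subseteq\{0,\dots,p-1\}^s$ consist of the representatives of the $p$ multiples of $(1,a)$ in $\mathbb F_p^s$. Put

$$P_a=\sum_{t\in T_a}\tau^{\iota(t)},\qquad Q=\sum_{v\in E}\eta_v\tau^v,$$

where $\eta$ is the tensor product of $d$ Rudin–Shapiro sequences. We have $\|P_a\|_{2\to2}\le p$, and the Fourier transform gives $\|Q\|_{2\to2}\le\sqrt{2^dJ}$. Therefore

$$K_a=\frac{QP_a-Q^\top P_a^\top}{\Lambda},\qquad\Lambda=2p\sqrt{2^dJ},$$

has spectral norm at most one. It is skew-symmetric because translations commute. Define

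$$\beta=\big(12^{1+d/2}\,p^3\,8^{s/2}\big)^{-1},\qquad\delta=\beta/2,\qquad X_a=\exp(\delta K_a).$$

The operator $X_a$ is orthogonal and is a real combination of translations. It thus corresponds to a white unit input $x_a$. Since $K_a$ is normal with imaginary spectrum,

$$\|X_a-I-\delta K_a\|_{2\to2}\le\delta^2/2.\tag{8}$$

**Filters.** Given $\xi$, take $y$ from Lemma C.2. Define $\tilde y:\mathbb Z^s\to\mathbb Z$ by $\tilde y(z)=\overline{y(z\bmod p)}$ on $\Omega$, and by zero elsewhere. Put $\Lambda'=p(2p)^{s/2}$. Let $w_\xi(\iota(z))=\tilde y(z)/\Lambda'$ for $z\in\Omega$, and let $w_\xi$ vanish outside $\iota(\Omega)$. This random filter is supported on $S$ and has norm at most one.

**Lemma C.3.** *Let $\gamma=\beta^2/(8\sqrt n)$. There are numbers $\alpha_a$ such that, for all $\xi$ and $a$,*

$$(2\xi_a-1)\big(\mathbb Ef_{w_\xi}(x_a)-\alpha_a\big)\ge\gamma.$$

*Proof.* We first replace $X_a$ by $I+\delta K_a$. The signals $w_\xi$, $P_aw_\xi$ and $P_a^\top w_\xi$ are supported on $\iota(\Omega^+)$, because $\Omega\pm T_a\subseteq\Omega^+$. Disjointness of the translates gives

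$$\mathbf 1^\top\sigma(w_\xi+\delta K_aw_\xi)=\mathbf 1^\top\sigma(w_\xi)+\frac\delta{\Lambda\Lambda'}\sum_{v\in E}\sum_{z\in\Omega^+}\sum_{\pm}\sigma\Big(\pm\eta_v\sum_{t\in T_a}\tilde y(z\pm t)\Big).$$

Each value of $y$ is uniform, so the expectation of the first term does not depend on $\xi$.

In the remaining terms, $z\pm T_a$ reduces modulo $p$ bijectively to a line with direction $(1,a)$. If $z\pm T_a$ is not contained in $\Omega$, the term involves at most $p-1$ values on that line. By Lemma C.2, its expectation does not depend on $\xi$. If $z\pm T_a\subseteq\Omega$, its expectation is $\Phi(\xi_a)$ by Lemmas C.1 and C.2.

At least $Jp^s$ terms are of the second kind: take the plus sign and $z\in\{0,\dots,p-1\}^s$. Hence the expectation of the displayed expression, divided by $n$, depends on $\xi$ only through $\xi_a$. By Lemma C.1 and (7), its value at $\xi_a=1$ exceeds its value at $\xi_a=0$ by at least

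$$\frac{\delta Jp^s}{6p\,n\Lambda\Lambda'}=\frac{\delta\sqrt J\,(p/2)^{s/2}}{12\cdot2^{d/2}p^3n}\ge\frac{\delta\beta}{\sqrt n}=4\gamma.$$

Let $\alpha_a$ be the midpoint of these two values. By (8), restoring $X_a$ changes the pooled output by at most $\delta^2/(2\sqrt n)=\gamma$. A margin of $\gamma$ remains. ∎

Our choices of $p$ and $s$ give

$$\gamma\ge e^{-C_d\ell_k}/\sqrt n.\tag{9}$$

### C.5 Completing the proof

Let $V\subseteq[0,1/\sqrt n]^{\mathcal A}$ be the convex hull of the vectors $(f_w(x_a))_{a\in\mathcal A}$ over filters with $\|w\|\le1$. This set is compact. By Lemma C.3, the support function of $V-\alpha$ is at least $\gamma\|\cdot\|_1$. Thus

$$\alpha+\gamma[-1,1]^{\mathcal A}\subseteq V.\tag{10}$$

**Part (a).** A linear functional has the same supremum over $V$ as over single filters, so one hidden channel suffices. If $m\le N$, use $m$ distinct inputs $x_a$. Then (10) gives $\mathcal R_m\ge\gamma$.

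If $m>N$, let each $x_a$ occur $m_a\ge m/(2N)$ times. By (10) and Khintchine's inequality,

$$\mathcal R_m\ge\frac\gamma m\sum_a\sqrt{\frac{m_a}2}\ge\frac\gamma2\sqrt{\frac Nm}.$$

Now apply (6) and (9).

**Part (b).** By Carathéodory's theorem, every point of $V$ is realized by a convex combination $\sum_j\lambda_jf_{w_j}$ of at most $N+1\le k$ single channels. This function belongs to $\mathcal H$, with output weights $\sqrt{\lambda_j}$ and filters $\sqrt{\lambda_j}\,w_j$. So $\mathcal H$ realizes every vertex of the cube (10), and the claim follows from (6) and (9).

**Part (c).** We use Assouad's argument. Put $\vartheta=\frac14\sqrt{N/m}\le\frac14$. For $\zeta\in\{\pm1\}^{\mathcal A}$, draw $a$ and $g$ independently and uniformly. Take the input $g.x_a$ and the label $\alpha_a+\gamma Y$, where $Y\in\{\pm1\}$ has conditional mean $\vartheta\zeta_a$. This distribution is $G$-invariant, and (10) shows that its labels lie in $[0,1/\sqrt n]$.

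The optimal prediction at $g.x_a$ is $\alpha_a+\gamma\zeta_a$. By part (b) and invariance, one network in $\mathcal H$ makes all these predictions. Any prediction $\hat y$ with $\zeta_a(\hat y-\alpha_a)\le0$ has conditional excess loss at least $\gamma\vartheta$.

The laws of the training sample for two vectors $\zeta$ that differ in one coordinate have Kullback–Leibler divergence

$$\frac mN\,\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le\frac{3m\vartheta^2}N=\frac3{16}.$$

By Pinsker's inequality, their total variation distance is less than $1/3$. For uniform $\zeta$, every algorithm therefore has $\zeta_a(\hat y-\alpha_a)\le0$ at each $g.x_a$ with probability at least $1/3$. For some $\zeta$, its expected excess loss is at least $\gamma\vartheta/3=\frac\gamma{12}\sqrt{N/m}$. Applying (6) and (9) finishes the proof. ∎

## D Proof for Smooth Activations (Proposition 6.1)

Rescaling reduces the claim to $b_x=M_1=M_2=1$, with $\kappa$ replaced by $\kappa b_xM_2$. Since $\sum_j|u_j|\|w_j\|\le1$,

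$$\sup_{h\in\mathcal H}\sum_i\epsilon_ih(x_i)\le\sup_{0<\|w\|\le1}\frac1{\|w\|}\Big|\sum_i\epsilon_if_w(x_i)\Big|.$$

Write $\sigma(t)=\sigma'(0)t+\phi(t)$, so that $|\phi'(t)|\le\kappa|t|$. By (2), $\|A_{x_i}^\top\mathbf 1/n\|\le n^{-1/2}$. The linear part thus contributes at most $\sqrt{m/n}$ in expectation.

If $\|w\|\le t$, then $\|A_{x_i}w\|\le t$. On the ball of radius $t$, the map $y\mapsto\frac1n\mathbf 1^\top\phi(y)$ is $(\kappa t/n)$-Lipschitz and vanishes at zero. Vector contraction and (2) give

$$\mathbb E\sup_{\|w\|\le t}\Big|\sum_i\epsilon_i\frac1n\mathbf 1^\top\phi(A_{x_i}w)\Big|\le2\sqrt2\,\frac{\kappa t^2}n\sqrt{mk}.$$

Apply this on each shell $t/2<\|w\|\le t$, divide by $t/2$, and sum over $t=1,\frac12,\frac14,\dots$. The nonlinear part contributes at most $8\sqrt2\,\kappa\sqrt{mk}/n\le12\kappa\sqrt{m/n}$. Dividing by $m$ proves the proposition. ∎
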